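\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E_q}
\newcommand{\cD}{\mathcal D}
\newcommand{\Dj}{\mathcal D_{\mathrm j}}
\newcommand{\Dtr}{\mathcal D_{\mathrm{tr}}}
\newcommand{\Jin}{J_{\mathrm{in}}}
\newcommand{\Jout}{J_{\mathrm{out}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\supp}{supp}

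\title[A short proof for the jump-modified MMD flow]{A Short Proof of Well-Posedness and Target Convergence for the Jump-Modified MMD Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Desai, Liu, Roplekar, and Rosenzweig added downhill jumps to the Wasserstein gradient flow of the squared maximum mean discrepancy with kernel $-|z|^q$, $0<q<2$. They proved that the resulting equation is globally well posed and that solutions with finite second moments converge to the target. We give a short, self-contained proof of this result, and of their rigidity theorem, under the same hypotheses. The solution comes from one contraction argument for the unregularized equation. Convergence is proved at a single sequence of times, in the Hilbert space that contains the first variation: small jump dissipation forces the first variation to tend weakly to zero, and a dilation identity makes the convergence strong. One argument covers all admissible dimensions and exponents.
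\end{abstract}
\maketitle

\section{Introduction}

Gradient descent on a maximum mean discrepancy (MMD) is a standard way to move one probability distribution toward another \cite{AKSG19}. For the energy kernels
\[
 K(z)=-|z|^q,\qquad 0<q<2,
\]
it is hard to show that the descent reaches its target, because the energy has singular critical points. Desai, Liu, Roplekar, and Rosenzweig \cite{DLRR26} avoided this obstacle by also letting mass jump to places where the first variation is lower. Their central result is that the modified flow exists globally, is unique, and converges to the target in MMD.

We reprove this result in full. The main idea is to follow the first variation $f$ as a curve in a Hilbert space $\cH$, in which the energy is $\frac12\|f\|^2$ and dilations are multiples of isometries. Scaling makes cutoffs uniformly bounded on $\cH$, which leads to rigidity. Scaling also expresses the energy as a bounded \emph{linear} functional of $f$, up to an error controlled by the dissipation. Weak convergence of $f$ at one well-chosen sequence of times therefore suffices.

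\subsection{Energy MMD and the jump-modified flow}
Write $\cM_a(\nu)=\int|x|^a\,d\nu$, and let $\cP_a$ be the set of $\nu\in\cP=\cP(\R^d)$ for which this moment is finite. We identify densities with measures and write $W_1$ for the $1$-Wasserstein distance. The data are a target $\mu$, a proposal $\kappa$, and a spatial rate $\lambda$. The following hypotheses, which are those of \cite{DLRR26}, are in force throughout.

\begin{assumption}\label{ass}
Let $0<q<2$, $d+q\ge2$, and $r\ge\max\{1,q\}$. If $d+q>2$, let $p_c=d/(d+q-2)$ and $p_c<p\le\infty$. If $d=q=1$, let $p=p_c=\infty$. The target satisfies $\mu\in\cP_r\cap L^p$, the density $\kappa\in\cP_{r+1}$ has full support, and $\lambda$ is bounded, Lipschitz, and everywhere positive.
\end{assumption}

Let $d\gamma=c_{d,q}|\xi|^{-d-q}\,d\xi$, normalized by $\int(1-\cos x\cdot\xi)\,d\gamma(\xi)=|x|^q$, and put $\widehat\nu(\xi)=\int e^{-ix\cdot\xi}\,d\nu(x)$. The energy and first variation of $\rho\in\cP$ are
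\begin{equation}\label{eq:energy}
 \cE(\rho-\mu)=\frac12\int|\widehat\rho-\widehat\mu|^2\,d\gamma,
 \qquad
 f_\rho(x)=\int\bigl(K(x-y)-K(y)\bigr)\,d(\rho-\mu)(y).
\end{equation}
Lemma~\ref{lem:pairing} shows that $f_\rho$ is defined whenever the energy is finite, and that
\begin{equation}\label{eq:MMD}
 \cE(\rho-\mu)=\frac12\iint K(x-y)\,d(\rho-\mu)(x)\,d(\rho-\mu)(y)=:\MMD_q(\rho,\mu)^2
 \qquad(\rho\in\cP_q).
\end{equation}
The velocity is $v_\rho=-\nabla f_\rho$. Mass at $x$ jumps by $z$ at rate $c_\rho(x,z)\kappa(z)\,dz$, where
\[
 c_\rho(x,z)=\lambda(x)\,[f_\rho(x)-f_\rho(x+z)]_+ .
\]
The jump-modified flow is
\begin{equation}\label{eq:pde}
 \partial_t\rho+\nabla\cdot(\rho v_\rho)=J(\rho):=\Jin(\rho)-\Jout(\rho),
\end{equation}
with
\[
 \Jin(\rho)(x)=\int c_\rho(x-z,z)\rho(x-z)\kappa(z)\,dz,\qquad
 \Jout(\rho)(x)=\rho(x)\int c_\rho(x,z)\kappa(z)\,dz .
\]
Testing \eqref{eq:pde} against a function $g$ produces
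\[
 B_\rho(g)=-\int\nabla f_\rho\cdot\nabla g\,d\rho
 +\iint\bigl(g(x+z)-g(x)\bigr)c_\rho(x,z)\kappa(z)\,dz\,d\rho(x).
\]
The dissipation is $\cD(\rho)=-B_\rho(f_\rho)=\Dtr(\rho)+\Dj(\rho)$, where
\[
 \Dtr(\rho)=\int|\nabla f_\rho|^2\,d\rho,\qquad
 \Dj(\rho)=\iint\lambda(x)[f_\rho(x)-f_\rho(x+z)]_+^2\kappa(z)\,dz\,d\rho(x).
\]
The jump part $\Dj$ makes sense for every measure of finite energy.

\begin{definition}[Weak and stationary solutions]\label{def}
A \emph{weak solution} on $[0,T]$ is a $W_1$-continuous curve of probability densities with $\sup_{t\le T}(\cM_r(\rho_t)+\|\rho_t\|_{L^p})<\infty$ and
\begin{equation}\label{eq:weak}
 \int\varphi\,d(\rho_t-\rho_s)=\int_s^tB_{\rho_\tau}(\varphi)\,d\tau,
 \qquad \varphi\in C_c^\infty(\R^d),\quad 0\le s\le t\le T.
\end{equation}
A \emph{global} weak solution is a weak solution on every $[0,T]$. A density $\nu\in\cP_r\cap L^p$ is \emph{stationary} if $B_\nu$ vanishes on $C_c^\infty(\R^d)$.
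\end{definition}

For such curves, \eqref{eq:weak} is equivalent to the formulation with space-time test functions. Definition~2.1 of \cite{DLRR26} asks for further regularity, which appears below as a conclusion.

\subsection{Main results}
The three theorems below contain \cite[Theorems~1.2--1.4]{DLRR26}. For the density estimate, set $V=\|(-\Delta K)*\mu\|_{L^\infty}$. Let $A_\nu=2$ if $q\le1$, and $A_\nu=C_q(\cM_{q-1}(\nu)+\cM_{q-1}(\mu))$ if $q>1$, where $C_q$ is the $(q-1)$-H\"older seminorm of $\nabla K$.

\begin{theorem}[Global well-posedness]\label{thm:wp}
Each $\rho_0\in\cP_r\cap L^p$ is the initial datum of exactly one global weak solution. For every $T>0$,
\[
 v_\rho\in L^\infty(0,T;W^{1,\infty})\cap C([0,T]\times\R^d),\qquad
 \rho\in C([0,T];L^a)\quad\text{for all finite }a\in[1,p].
\]
If $p<\infty$, then $J(\rho)\in C([0,T];L^p)$ and $\rho\in C^1([0,T];W^{-1,p})$. If $p=\infty$, then $\rho$ is weak-$*$ continuous in $L^\infty$. In both cases,
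\begin{equation}\label{eq:max}
 \|\rho_t\|_{L^p}\le
 \exp\Bigl(Vt+\|\lambda\|_{L^\infty}\cM_{\min\{1,q\}}(\kappa)\int_0^tA_{\rho_s}\,ds\Bigr)\|\rho_0\|_{L^p}.
\end{equation}
\end{theorem}

To prove this, we write Duhamel's formula as an average of probability densities and show that it defines a contraction in $W_1$. The singularity of $K$ enters the contraction through a single convolution bound.

\begin{theorem}[Rigidity of jump dissipation]\label{thm:rigid}
If $\rho\in\cP$ has finite energy and $\Dj(\rho)=0$, then $\rho=\mu$. Moreover, $\mu$ is the only stationary density in $\cP_r\cap L^p$.
\end{theorem}

The second assertion is stated in \cite{DLRR26} for $r\ge2$. Our proof does not need that restriction.

\begin{theorem}[Convergence to the target]\label{thm:conv}
If $r\ge2$, every global weak solution satisfies $\MMD_q(\rho_t,\mu)\to0$ as $t\to\infty$.
\end{theorem}

The proof rests on the inequality
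\begin{equation}\label{eq:key}
 q\,\cE(\rho-\mu)\le\bigl(\cM_2(\rho)\Dtr(\rho)\bigr)^{1/2}-\int x\cdot\nabla f_\rho\,d\mu .
\end{equation}
The second moment grows at most linearly and the dissipation is integrable in time, so the first term on the right tends to zero along some sequence of times. At those times the jumps force $f_\rho\rightharpoonup0$ in $\cH$. The last term is a bounded linear functional of $f_\rho$, so it tends to zero too.

\subsection{Prior and related work}
To our knowledge, the only earlier proof of these theorems is that of \cite{DLRR26}. We keep several of its ideas: the density bound from the signs of $\Delta K$ and of the outflow, the use of $W_1$ for uniqueness, the minimum principle behind rigidity, and the second-moment computation. In particular, \eqref{eq:dilation} below is a form of the transport identity in the proof of \cite[Proposition~3.10]{DLRR26}.

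The construction in \cite{DLRR26} mollifies the kernel, solves an auxiliary linear jump-transport equation, and couples Poisson processes to obtain a fixed point. It then removes the mollification by compactness and proves uniqueness separately. The cases $r=1$, $p=\infty$, and $d=q=1$ each require additional arguments. The contraction in Section~\ref{sec:wp} replaces all of these steps. We also obtain the energy identity directly from \eqref{eq:weak}, without approximate solutions.

The long-time argument in \cite{DLRR26} first proves narrow convergence of the whole trajectory. This uses a modulus of continuity in time, together with moment and truncation results of Rosenzweig, Slep\v{c}ev, and Wang \cite{RSW26}. It then shows that $\cM_2(\rho_t)=o(t)$, estimates a singular integral of the target in three ranges of $q$, and averages in time. None of these steps is needed here. Our outside inputs are textbook facts on Sobolev spaces and on transport by a Lipschitz field, stated where they are used.

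Several other ideas are borrowed. The Sobolev description of the energy appears in \cite[Section~2]{RSW26}, and dilation-invariant realizations of homogeneous spaces go back to Bourdaud \cite{Bou88}; see also \cite{MPS19}. Lemma~\ref{lem:pairing} is a statement of the type studied by Brezis and Browder \cite{BB82}. The contraction follows Dobrushin \cite{Dob79}. The positive form of Duhamel's formula is familiar from kinetic theory \cite{Wil51}, and is used for the linear equation in \cite[Lemma~A.1]{DLRR26}. Proposition~\ref{prop:strong} is an analogue of Cerami's compactness condition \cite{Cer78}. Almost critical sequences that also nearly satisfy a dilation identity were used by Jeanjean \cite{Jea97} for elliptic equations.

The jump term has the upwind form of \cite{EPSS21}. For flows without jumps, see \cite{RSW26,FHS26} on $\R^d$ and \cite{CCCF26,LR26} on compact spaces. We do not revisit the particle approximation or the far-field estimate of \cite{DLRR26}.

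\subsection{Organization of the paper}
Section~\ref{sec:space} introduces $\cH$ and proves the energy identity. Section~\ref{sec:wp} proves Theorem~\ref{thm:wp}, and Section~\ref{sec:long} proves Theorems~\ref{thm:rigid} and~\ref{thm:conv}. Section~\ref{sec:end} records two questions. Constants $C$ may depend on the data in Assumption~\ref{ass} and on $\rho_0$; subscripts show any further dependence.

\section{The energy space and the dissipation identity}\label{sec:space}

Let $\cH$ be the real Hilbert space of functions
\begin{equation}\label{eq:H}
 g(x)=\int(e^{ix\cdot\xi}-1)h(\xi)\,d\gamma(\xi),
 \qquad h\in L^2(\gamma),\quad h(-\xi)=\overline{h(\xi)},
\end{equation}
with norm $\|g\|=\|h\|_{L^2(\gamma)}$. Away from the origin, $\widehat g$ is a constant multiple of $|\xi|^{-d-q}h$. Hence $g$ determines $h$, and $\|g\|$ is a multiple of the $\dot H^{s_q}$ norm, where $s_q=(d+q)/2$. If $u\in H^{s_q}$, then $\widehat u\in L^1$, and Fourier inversion gives $u-u(0)\in\cH$ with norm at most $C\|u\|_{H^{s_q}}$. Inside norms and inner products, we write $u$ for $u-u(0)$.

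We use three standard facts \cite[Chapter~1]{BCD11}. The space $C_c^\infty$ is dense in $H^s$. Multiplication by a function in $C_c^\infty$ is bounded on $H^s$. Finally, for $u\in C_c^\infty$,
\begin{equation}\label{eq:sobolev}
 \|u\|_{L^{2d/(d-2s)}}\le C_s\|u\|_{\dot H^s},\qquad 0\le s<d/2 .
\end{equation}
Fix a smooth $0\le\chi\le1$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$, and put $\chi_R=\chi(\cdot/R)$.

\begin{lemma}\label{lem:H}
Let $g\in\cH$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $g(x)=\langle g,k_x\rangle$, where $k_x(y)=|x|^q+|y|^q-|x-y|^q$, and
\begin{equation}\label{eq:holder}
 |g(x)-g(y)|\le\sqrt2\,\|g\|\,|x-y|^{q/2}.
\end{equation}
For bounded sequences in $\cH$, weak, pointwise, and locally uniform convergence are equivalent.
\item For $a>0$, we have $\|g(a\,\cdot)\|=a^{q/2}\|g\|$.
\item We have $\chi_Rg\in H^{s_q}$, and $\chi_Rg\rightharpoonup g$ in $\cH$ as $R\to\infty$. The space $C_c^\infty$ is dense in $\cH$.
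\item For every density $\nu\in L^{p_c}$, we have $\int|\nabla g|^2\,d\nu\le C\|\nu\|_{L^{p_c}}\|g\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking $h=e^{-ix\cdot\xi}-1$ in \eqref{eq:H} gives $k_x$. Thus $g(x)=\langle g,k_x\rangle$ and $\|k_x-k_y\|^2=2|x-y|^q$, which proves \eqref{eq:holder}. The last claim holds because the $k_x$ span a dense subspace and bounded sets are equicontinuous.

(ii) The dilation replaces $h$ by $a^qh(\cdot/a)$.

(iii) Split \eqref{eq:H} at $|\xi|=1$. The low-frequency part vanishes at $0$, and each of its derivatives is bounded by $\int_{|\xi|\le1}|\xi||h|\,d\gamma\le C\|g\|$, since $q<2$. The high-frequency part has the form $u-u(0)$ with $\|u\|_{H^{s_q}}+|u(0)|\le C\|g\|$. Hence $\|\chi g\|_{H^{s_q}}\le C\|g\|$. Applying this to $g(R\,\cdot)$ and using (ii) twice, we get $\chi_Rg\in H^{s_q}$ and
\[
 \|\chi_Rg\|=R^{-q/2}\|\chi\,g(R\,\cdot)\|\le CR^{-q/2}\|g(R\,\cdot)\|=C\|g\|.
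\]
Since $\chi_Rg\to g$ pointwise, (i) gives weak convergence. The closure of $C_c^\infty$ in $\cH$ contains $H^{s_q}$ and is weakly closed, so it is all of $\cH$.

(iv) Since $0\le s_q-1<d/2$, inequality \eqref{eq:sobolev} gives $\|\nabla g\|_{L^{2d/(2-q)}}\le C\|g\|$, first on $C_c^\infty$ and then by density. The exponent conjugate to $d/(2-q)$ is $p_c$, so H\"older's inequality finishes the proof.
\end{proof}

The first variation is the element of $\cH$ that represents integration against $\rho-\mu$. This requires no moment assumption on $\rho$.

\begin{lemma}\label{lem:pairing}
Let $\rho\in\cP$ have finite energy. Then the integral defining $f_\rho$ converges absolutely, and $f_\rho$ is given by \eqref{eq:H} with $h=\widehat\rho-\widehat\mu$. In particular, $\|f_\rho\|^2=2\cE(\rho-\mu)$. Moreover,
\begin{gather}
 \int g\,d(\rho-\mu)=\langle f_\rho,g\rangle\qquad\text{for all }g\in\cH\cap L^1(\rho),\label{eq:pairing}\\
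 \rho(|x|\ge2R)\le\mu(|x|\ge R)+C\|f_\rho\|R^{-q/2}\qquad\text{for all }R>0.\label{eq:tail}
\end{gather}
Every $\rho\in\cP_q$ has finite energy and satisfies \eqref{eq:MMD}.
\end{lemma}

\begin{proof}
Let $f\in\cH$ correspond to $h=\widehat\rho-\widehat\mu$. For $u\in H^{s_q}$, Fourier inversion and Fubini's theorem give $\int u\,d(\rho-\mu)=\langle f,u\rangle$. Take $u=\chi_Rg$ and let $R\to\infty$. Since $g\in L^1(\mu)$ by \eqref{eq:holder}, dominated convergence and Lemma~\ref{lem:H}(iii) give \eqref{eq:pairing} with $f$ in place of $f_\rho$. Taking $u=\chi_R$, whose norm is $R^{-q/2}\|\chi\|$, gives \eqref{eq:tail} with the same replacement.

It follows that $\rho$ has finite moments of all orders below $q/2$. Now $k_x(y)=O(|y|^{(q-1)_+})$ at infinity, and $(q-1)_+<q/2$. Thus $k_x\in L^1(\rho)$, and
\[
 f(x)=\langle f,k_x\rangle=\int k_x\,d(\rho-\mu)=f_\rho(x).
\]
Finally, Minkowski's inequality gives $\|\widehat\nu-1\|_{L^2(\gamma)}\le\sqrt2\,\cM_{q/2}(\nu)$. So every $\rho\in\cP_q$ has finite energy, and \eqref{eq:MMD} is \eqref{eq:pairing} with $g=f_\rho$.
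\end{proof}

The energy identity is now the chain rule for a Lipschitz curve in $\cH$.

\begin{proposition}[Energy-dissipation identity]\label{prop:edi}
Let $\rho$ be a weak solution on $[0,T]$, and write $f_t=f_{\rho_t}$. Then \eqref{eq:weak} holds for all $\varphi\in\cH$, and
\begin{equation}\label{eq:edi}
 \cE(\rho_t-\mu)+\int_s^t\cD(\rho_\tau)\,d\tau=\cE(\rho_s-\mu),\qquad0\le s\le t\le T.
\end{equation}
Consequently, with $C$ independent of $T$,
\begin{equation}\label{eq:uniform}
 |f_t(x+z)-f_t(x)|+c_{\rho_t}(x,z)\le C|z|^{q/2}.
\end{equation}
\end{proposition}

\begin{proof}
For $\nu\in\cP_r\cap L^p$, Lemma~\ref{lem:H}(iv), \eqref{eq:holder}, and $\cM_q(\kappa)<\infty$ give
\begin{equation}\label{eq:B}
 |B_\nu(g)|\le C(1+\|\nu\|_{L^p})\,\|f_\nu\|\,\|g\|,\qquad g\in\cH .
\end{equation}
By \eqref{eq:MMD} and the moment bound, $\|f_t\|$ is bounded on $[0,T]$. So the functionals $B_{\rho_t}$ are uniformly bounded on $\cH$. The left side of \eqref{eq:weak} equals $\langle f_t-f_s,\varphi\rangle$. By density, \eqref{eq:weak} extends to $\cH$, and hence $\|f_t-f_s\|=O(t-s)$. Choosing $\varphi=\frac12(f_t+f_s)$, we obtain
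\[
 \tfrac12\|f_t\|^2-\tfrac12\|f_s\|^2=\int_s^tB_{\rho_\tau}(f_\tau)\,d\tau+O\bigl((t-s)^2\bigr).
\]
Summing over partitions whose mesh tends to zero proves \eqref{eq:edi}. Thus $\|f_t\|\le\|f_0\|$, and \eqref{eq:holder} gives \eqref{eq:uniform}.
\end{proof}

\section{Well-posedness of the continuum dynamics}\label{sec:wp}

Put $w(x)=(1+|x|)^r$, and let $Y$ be the space with norm $\|u\|_Y=\|u\|_{L^p}+\|wu\|_{L^1}$. Let $Y_M$ be the set of probability densities with $\|\nu\|_Y\le M$; we always take $M\ge\|\mu\|_Y$. Since $p>1$, this norm is narrowly lower semicontinuous on probability measures. Hence $(Y_M,W_1)$ is complete.

We first record the convolution bound for the force, together with its dual form.

\begin{lemma}\label{lem:force}
For $\nu,\nu'\in\cP_r\cap L^p$ and $u\in L^1\cap L^p$,
\begin{gather}
 \Lip(v_\nu)\le C(1+\|\nu\|_{L^p}),\qquad\nabla\cdot v_\nu\ge-V>-\infty,\label{eq:lip}\\
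 \int|v_\nu-v_{\nu'}|\,|u|\,dx\le C\bigl(\|u\|_{L^1}+\|u\|_{L^p}\bigr)W_1(\nu,\nu').\label{eq:dual}
\end{gather}
\end{lemma}

\begin{proof}
Let $p_*$ be conjugate to $p$. If $d+q>2$, the distributional Hessian $D^2K$ is a function bounded by $C|x|^{q-2}$. It lies in $L^{p_*}+L^\infty$, because $(2-q)p_*<d$. If $d=q=1$, then $D^2K=-2\delta_0$ and $p=\infty$. In either case $-\Delta K\ge0$, and $\nabla K$ is locally in $L^{p_*}$ and grows at most linearly. Hence, for $u\in Y$, the function $\nabla K*u$ is continuous and
\begin{equation}\label{eq:conv}
 \Lip(\nabla K*u)=\|D^2K*u\|_{L^\infty}\le C\bigl(\|u\|_{L^1}+\|u\|_{L^p}\bigr).
\end{equation}
Since $v_\nu=-\nabla K*(\nu-\mu)$, this proves \eqref{eq:lip}.

For \eqref{eq:dual}, monotone convergence lets us assume that $u$ has compact support. Choose a measurable vector field $b$ with $|b|=|u|$ that points along $v_\nu-v_{\nu'}$. As $\nabla K$ is odd, the left side of \eqref{eq:dual} is
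\[
 \int b\cdot(v_\nu-v_{\nu'})\,dx=\sum_{j=1}^d\int(\partial_jK*b_j)\,d(\nu-\nu').
\]
Now apply \eqref{eq:conv} to each $b_j$ and use Kantorovich--Rubinstein duality.
\end{proof}

The same bounds control the jumps. Write $\bar c_\nu(z)=\sup_xc_\nu(x,z)$, so that $0\le\Jin(\nu)\le(\bar c_\nu\kappa)*\nu$. Young's inequality and $w(x+z)\le w(x)w(z)$ give
\begin{equation}\label{eq:inflow}
 \|\Jin(\nu)\|_{L^p}\le\|\bar c_\nu\kappa\|_{L^1}\|\nu\|_{L^p},\qquad
 \|w\Jin(\nu)\|_{L^1}\le\|w\bar c_\nu\kappa\|_{L^1}\|w\nu\|_{L^1}.
\end{equation}

\begin{lemma}\label{lem:jump}
The map $\nu\mapsto v_\nu$ is continuous from $(Y_M,W_1)$ to $L^\infty$, and $\|v_\nu\|_{W^{1,\infty}}\le C_M$ on $Y_M$. There is $\Lambda=\Lambda(M)>0$ such that, for $\nu,\nu'\in Y_M$, the function $Q(\nu)=\nu+\Lambda^{-1}J(\nu)$ is a probability density and
\[
 \|Q(\nu)\|_Y\le C_M,\qquad W_1\bigl(Q(\nu),Q(\nu')\bigr)\le C_MW_1(\nu,\nu').
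\]
\end{lemma}

\begin{proof}
In \eqref{eq:dual}, let $u$ be the uniform density on a ball of radius $\varepsilon$. Together with \eqref{eq:lip}, this gives
\[
 \|v_\nu-v_{\nu'}\|_{L^\infty}\le C_M\varepsilon+C_\varepsilon W_1(\nu,\nu').
\]
Continuity follows. Since $v_\mu=0$, so does the bound on $v_\nu$.

Next, we have
\begin{equation}\label{eq:rate}
 c_\nu(x,z)=\lambda(x)\Bigl[\int_0^1z\cdot v_\nu(x+\theta z)\,d\theta\Bigr]_+,
\end{equation}
so $\|c_\nu(\cdot,z)\|_{W^{1,\infty}}\le C_M|z|$. We may therefore choose $\Lambda$ with $\Jout(\nu)\le\Lambda\nu$ on $Y_M$. Since $J(\nu)$ has integral zero, $Q(\nu)$ is a probability density. It is bounded in $Y$ by \eqref{eq:inflow} and $\kappa\in\cP_{r+1}$.

Finally, let $\varphi$ be $1$-Lipschitz and put $\varphi_z=\varphi(\cdot+z)-\varphi$. Then $|\varphi_z|\le|z|$, $\Lip(\varphi_z)\le2$, and
\[
 \int\varphi\,\bigl(J(\nu)-J(\nu')\bigr)\,dx
 =\int\Bigl(\int\varphi_z\,c_\nu(\cdot,z)\,d(\nu-\nu')
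 +\int\varphi_z\,(c_\nu-c_{\nu'})(\cdot,z)\,d\nu'\Bigr)\kappa(z)\,dz .
\]
The first inner integral is at most $C_M(|z|+|z|^2)W_1(\nu,\nu')$. By \eqref{eq:rate} and \eqref{eq:dual} with $u=\nu'(\cdot-\theta z)$, the second is at most $C_M|z|^2W_1(\nu,\nu')$. Since $\kappa\in\cP_2$, duality gives the last estimate.
\end{proof}

We recall the method of characteristics; see \cite[Section~8.1]{AGS08}. Let $v$ be continuous on $[0,T]\times\R^d$, with $\sup_t\|v_t\|_{W^{1,\infty}}<\infty$ and $\nabla\cdot v\ge-V$. Let $\Phi_{t,s}$ be its flow from time $s$ to time $t$, and let $U_{t,s}$ denote push-forward by $\Phi_{t,s}$. For $s\le t$, the Jacobian is at least $e^{-V(t-s)}$ and points move by at most $\|v\|_{L^\infty}(t-s)$. Hence
\begin{equation}\label{eq:U}
 \|U_{t,s}u\|_{L^p}\le e^{V(t-s)}\|u\|_{L^p},\qquad
 \|wU_{t,s}u\|_{L^1}\le e^{r\|v\|_{L^\infty}(t-s)}\|wu\|_{L^1}.
\end{equation}
Let $\Lambda\ge0$ and $u_0\in Y$, and let $S$ be measurable with $\sup_t\|S_t\|_Y<\infty$. Among narrowly continuous curves that start at $u_0$ and are bounded in $L^1$, the unique distributional solution of $\partial_tu+\nabla\cdot(uv)+\Lambda u=S$ is
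\begin{equation}\label{eq:duhamel}
 u_t=e^{-\Lambda t}U_{t,0}u_0+\int_0^te^{-\Lambda(t-s)}U_{t,s}S_s\,ds .
\end{equation}
As $t-s\to0$, the flow tends uniformly to the identity and its Jacobian tends uniformly to $1$. So $U_{t,s}$ tends strongly to the identity on $L^a$ for $a<\infty$, and \eqref{eq:duhamel} is continuous in $L^a$ for all finite $a\in[1,p]$.

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
\emph{Step 1: Local existence and uniqueness.}
Let $M\ge2\|\rho_0\|_Y$ and $T_0\le1$, and take $\Lambda$ and $Q$ from Lemma~\ref{lem:jump}. For $\nu\in C([0,T_0];Y_M)$, let $\Phi$ and $U$ be generated by $v_{\nu_t}$, and define
\begin{equation}\label{eq:map}
 \mathcal T(\nu)_t=e^{-\Lambda t}\,U_{t,0}\rho_0+\int_0^t\Lambda e^{-\Lambda(t-s)}\,U_{t,s}Q(\nu_s)\,ds .
\end{equation}
This is \eqref{eq:duhamel} with $S=\Lambda\nu+J(\nu)$. So the fixed points of $\mathcal T$ are exactly the weak solutions that start at $\rho_0$ and stay in $Y_M$.

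The weights in \eqref{eq:map} have total mass one, so $u_t=\mathcal T(\nu)_t$ is a probability density. By \eqref{eq:U},
\[
 \|u_t\|_Y\le e^{C_Mt}(M/2+C_Mt)\le M
\]
if $T_0$ is small. Restarting \eqref{eq:duhamel} at time $s$ gives $\|u_t-U_{t,s}u_s\|_Y\le C_M(t-s)$. The norm of $Y$ dominates $W_1$ and the velocity is bounded, so $W_1(u_t,u_s)\le C_M(t-s)$. Thus $\mathcal T$ maps $C([0,T_0];Y_M)$ into itself.

Let $\nu'$ be a second curve, generating $\Phi'$ and $U'$. Gronwall's inequality gives
\[
 |\Phi_{t,s}(x)-\Phi'_{t,s}(x)|\le C_M\int_s^t|v_{\nu_\tau}-v_{\nu'_\tau}|\bigl(\Phi'_{\tau,s}(x)\bigr)\,d\tau .
\]
For probability densities $\eta,\eta'\in Y$, we integrate this against $\eta'$ and apply \eqref{eq:dual} with $u=U'_{\tau,s}\eta'$:
\begin{align*}
 W_1(U_{t,s}\eta,U'_{t,s}\eta')
 &\le\Lip(\Phi_{t,s})\,W_1(\eta,\eta')+\int|\Phi_{t,s}-\Phi'_{t,s}|\,d\eta'\\
 &\le C_MW_1(\eta,\eta')+C_M\|\eta'\|_Y\int_s^tW_1(\nu_\tau,\nu'_\tau)\,d\tau .
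\end{align*}
Use this with $\eta=\eta'=\rho_0$, and with $\eta=Q(\nu_s)$, $\eta'=Q(\nu'_s)$. Convexity of $W_1$ and Lemma~\ref{lem:jump} yield
\[
 W_1\bigl(\mathcal T(\nu)_t,\mathcal T(\nu')_t\bigr)\le C_M\int_0^tW_1(\nu_s,\nu'_s)\,ds .
\]
Hence $\mathcal T$ is a contraction for some $T_0=T_0(M)$, and a local solution exists. Any two weak solutions on $[0,T]$ stay in $Y_{M/2}$ for some $M$. If they have the same initial datum, they agree on successive intervals of length $T_0(M)$.

\emph{Step 2: Global bounds.}
On the maximal interval of existence, apply \eqref{eq:duhamel} with $\Lambda=0$ and $S=J(\rho)$, and drop the outflow:
\begin{equation}\label{eq:upper}
 0\le\rho_t\le U_{t,0}\rho_0+\int_0^tU_{t,s}\Jin(\rho_s)\,ds .
\end{equation}
By \eqref{eq:inflow}, \eqref{eq:U}, and Gronwall's inequality,
\begin{equation}\label{eq:Lp}
 \|\rho_t\|_{L^p}\le\exp\Bigl(Vt+\int_0^t\|\bar c_{\rho_s}\kappa\|_{L^1}\,ds\Bigr)\|\rho_0\|_{L^p}.
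\end{equation}
By \eqref{eq:uniform}, $\|w\bar c_{\rho_s}\kappa\|_{L^1}\le C$. So $\|\rho_t\|_{L^p}$ stays bounded on bounded time intervals, and by \eqref{eq:lip} so does $\Lip(v_{\rho_t})$. Taylor's formula for $f_{\rho_t}$ and \eqref{eq:uniform} with $|z|=1$ give $\|v_{\rho_t}\|_{L^\infty}\le C+\frac12\Lip(v_{\rho_t})$. Applying Gronwall's inequality to \eqref{eq:upper} once more, now with the weighted estimates, bounds $\|w\rho_t\|_{L^1}$. Thus $\|\rho_t\|_Y$ stays bounded on bounded intervals, and Step~1 makes the solution global.

To deduce \eqref{eq:max} from \eqref{eq:Lp}, we check that $|f_\nu(x+z)-f_\nu(x)|\le A_\nu|z|^{\min\{1,q\}}$. For $q\le1$, this follows from $|K(x+z)-K(x)|\le|z|^q$. For $q>1$, it follows from $\nabla f_\nu(x)=\int(\nabla K(x-y)-\nabla K(x))\,d(\nu-\mu)(y)$.

\emph{Step 3: Regularity.}
Lemma~\ref{lem:jump} gives the claims about $v_\rho$, as well as $v_\rho\in C([0,T];L^\infty)$. Continuity of $\rho$ in $L^a$ was noted after \eqref{eq:duhamel}. If $p=\infty$, continuity in $L^1$ and boundedness in $L^\infty$ imply weak-$*$ continuity. If $p<\infty$, then \eqref{eq:rate} and Minkowski's inequality give
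\[
 \|J(\rho_t)-J(\rho_s)\|_{L^p}\le C_T\bigl(\|\rho_t-\rho_s\|_{L^p}+\|v_{\rho_t}-v_{\rho_s}\|_{L^\infty}\bigr).
\]
So $J(\rho)$ and $\rho v_\rho$ are continuous in $L^p$, and \eqref{eq:pde} gives $\rho\in C^1([0,T];W^{-1,p})$.
\end{proof}

\section{Rigidity and long-time behavior}\label{sec:long}

\subsection{Rigidity of jump dissipation}
We prove rigidity directly for sequences, since that is the form needed for convergence.

\begin{proposition}[Weak convergence of the first variation]\label{prop:weak}
If $\nu_n\in\cP$ have bounded energy and $\Dj(\nu_n)\to0$, then $f_{\nu_n}\rightharpoonup0$ in $\cH$.
\end{proposition}

\begin{proof}
By \eqref{eq:tail}, the sequence is tight, so it suffices to treat a subsequence that converges narrowly to some $\nu\in\cP$. The functions $\widehat\nu_n-\widehat\mu$ are bounded in $L^2(\gamma)$ and converge pointwise to $\widehat\nu-\widehat\mu$. Hence $\nu$ has finite energy and $f_{\nu_n}\rightharpoonup f:=f_\nu$. By Lemma~\ref{lem:H}(i), this convergence is locally uniform.

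We claim that every $x_0\in\supp\nu$ is a global minimum point of $f$. Otherwise $f(x_0)>f(x_0+z_0)$ for some $z_0$. Then there are $\delta>0$ and open balls $G\ni x_0$ and $G'\ni z_0$ such that $f_{\nu_n}(x)-f_{\nu_n}(x+z)\ge\delta$ on $G\times G'$ for large $n$. This gives the contradiction
\[
 \liminf_n\Dj(\nu_n)\ge\delta^2\,\bigl(\inf_G\lambda\bigr)\,\kappa(G')\,\nu(G)>0 .
\]
So $f=\min f$ on $\supp\nu$. In particular $f\in L^1(\nu)$, and \eqref{eq:pairing} yields
\[
 \|f\|^2=\int f\,d(\nu-\mu)=\min f-\int f\,d\mu\le0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Proposition~\ref{prop:weak}, applied to a constant sequence, gives $f_\rho=0$. Hence $\widehat\rho=\widehat\mu$ and $\rho=\mu$. The target is stationary because $f_\mu=0$. Conversely, if $\nu$ is stationary, then $B_\nu$ vanishes on $\cH$ by \eqref{eq:B} and density. Thus $\cD(\nu)=-B_\nu(f_\nu)=0$, and the first assertion gives $\nu=\mu$.
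\end{proof}

\subsection{Convergence to the target}
From now on, $r\ge2$. If the dissipation is small compared with the inverse of the second moment, weak convergence improves to strong convergence. No uniform bound on the densities is needed.

\begin{proposition}[Strong convergence of the first variation]\label{prop:strong}
If $\nu_n\in\cP_r\cap L^p$ have bounded energy and $(1+\cM_2(\nu_n))\,\cD(\nu_n)\to0$, then $\cE(\nu_n-\mu)\to0$.
\end{proposition}

\begin{proof}
Let $\rho\in\cP_r\cap L^p$ and $f=f_\rho$. By Lemmas~\ref{lem:force} and~\ref{lem:jump}, $f$ is $C^1$ with bounded gradient. For $a>0$, identity \eqref{eq:pairing}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:H}(ii) give
\[
 \int f(ax)\,d(\rho-\mu)(x)=\langle f,f(a\,\cdot)\rangle\le a^{q/2}\|f\|^2 .
\]
Both sides are differentiable in $a$, and they agree at $a=1$. So their derivatives agree there:
\begin{equation}\label{eq:dilation}
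 \int x\cdot\nabla f\,d(\rho-\mu)=\frac q2\|f\|^2=q\,\cE(\rho-\mu).
\end{equation}
Applying Cauchy--Schwarz to the integral against $\rho$ proves \eqref{eq:key}.

Now take $\rho=\nu_n$ in \eqref{eq:key}. The first term on the right tends to zero by hypothesis. By Lemma~\ref{lem:H}(iv),
\[
 \Bigl|\int x\cdot\nabla g\,d\mu\Bigr|\le C\,\cM_2(\mu)^{1/2}\,\|\mu\|_{L^{p_c}}^{1/2}\,\|g\|,\qquad g\in\cH .
\]
So the second term is a fixed bounded linear functional of $f_{\nu_n}$. It tends to zero by Proposition~\ref{prop:weak}.
\end{proof}

It remains to find one such sequence on the trajectory.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The functions $\varphi_R(x)=R^2(1-e^{-|x|^2/R^2})$ belong to $\cH$ and increase to $|x|^2$ as $R\to\infty$. They satisfy $|\nabla\varphi_R|\le2|x|$ and $D^2\varphi_R\le2I$, so $\varphi_R(x+z)-\varphi_R(x)\le2|x||z|+|z|^2$. We use Cauchy--Schwarz for the terms containing $|x|$, and \eqref{eq:uniform} and $\kappa\in\cP_3$ for the term $|z|^2$. This gives
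\[
 B_{\rho_t}(\varphi_R)\le C\bigl(\cM_2(\rho_t)\cD(\rho_t)\bigr)^{1/2}+C,
\]
with $C$ independent of $t$ and $R$. By \eqref{eq:edi}, $\int_0^\infty\cD(\rho_t)\,dt<\infty$. Insert $\varphi_R$ in \eqref{eq:weak}, as Proposition~\ref{prop:edi} allows, and let $R\to\infty$. The finite quantity $m(T)=\sup_{t\le T}\cM_2(\rho_t)$ then satisfies
\[
 m(T)\le\cM_2(\rho_0)+C\sqrt{T\,m(T)}+CT,
 \qquad\text{and hence}\qquad m(T)\le C(1+T).
\]

Since $\cD(\rho_t)$ is integrable on $(0,\infty)$ and $(1+t)^{-1}$ is not, there are times $t_n\to\infty$ with $(1+t_n)\cD(\rho_{t_n})\to0$. Proposition~\ref{prop:strong} applies to $\nu_n=\rho_{t_n}$ and gives $\cE(\rho_{t_n}-\mu)\to0$. The energy is nonincreasing, so $\MMD_q(\rho_t,\mu)^2=\cE(\rho_t-\mu)\to0$.
\end{proof}

\section{Conclusions and further questions}\label{sec:end}
The proof gives the two parts of the dynamics separate roles. The jump dissipation identifies the weak limit of the first variation. The transport dissipation, tested against dilations, shows that no energy is lost in that limit.

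Two questions remain outside this argument. First, Proposition~\ref{prop:weak} uses compactness, so we obtain no rate. A quantitative version of it could be inserted into \eqref{eq:key}. Second, Theorems~\ref{thm:wp} and~\ref{thm:rigid} hold for all $r\ge\max\{1,q\}$, but the dilation argument uses second moments of both source and target. We do not know whether Theorem~\ref{thm:conv} holds for $r<2$.

\end{document}
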